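# The Growth of Infinite Memory in Sure-Almost-Sure Stochastic Parity Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite turn-based stochastic games in which one parity condition must hold surely and another almost surely. Winning such a game can require infinite memory. We ask how many memory states a winning strategy needs, with probability 1, during its first $t$ steps. We prove the following.

(a) If memory updates may be randomized, every winning configuration has an integer exponent $k$. Every winning strategy can be forced, with positive probability, to visit $\Omega(\log^k t)$ memory states. For every unbounded nondecreasing $g$, some winning strategy needs only $O(g(t)\log^k t)$. If the almost-sure condition is coBüchi, a pure strategy achieves $O(\log^k t)$.

(b) The exponent is computable in polynomial space and is at most $\lceil d/2\rceil$, where $d$ is the index of the sure condition. Every natural number occurs as an exponent.

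(c) For pure strategies, $O(\log^{\lceil d/2\rceil}t)$ states always suffice, and $O(\log t)$ suffice in Markov decision processes. Moreover, either finite memory suffices or $\Omega(\log t)$ states are necessary.

## 1 Introduction

**Sure and almost-sure conditions.** A controller in an adversarial and random environment may have a hard requirement, which must hold on every play, and a softer one, which must hold with probability 1. When both are parity conditions, we obtain the sure-almost-sure (SAS) games of Chatterjee and Piterman [4].

**The need for infinite memory.** Suppose that a controller repeatedly tosses a coin and may raise an alarm. Surely, there must be infinitely many heads or infinitely many alarms. Almost surely, there must be finitely many alarms. The controller has to answer long runs of tails with an alarm, and its patience has to grow. So no finite memory suffices [1]. However, the longest run among $t$ tosses almost surely has length $O(\log t)$, which suggests that very little of the infinite memory is ever used.

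**Previous results and open questions.** Berthon, Randour and Raskin [1] solved the SAS problem for Markov decision processes (MDPs). Chatterjee and Piterman [4] showed that it is coNP-complete for games, both with finite and with infinite memory. Doyen and Guha [6] gave a recursive algorithm and winning strategies with unbounded counters. They also bounded the memory in subclasses where it is finite. To our knowledge, the rate at which infinite memory must grow in these games has not been studied.

**Our results.** We count the memory states used in the first $t$ steps.

1. When updates may be randomized, the optimal growth is $\log^k t$ for an integer $k$, up to a factor that grows arbitrarily slowly (Theorem 4.1). In bits, this is $(k+o(1))\log\log t$. The exponent depends only on the graph and the priorities, and is computable in polynomial space.
2. Every exponent occurs (Theorem 4.7), and the slowly growing factor cannot be removed in general (Remark 4.8).
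3. Pure strategies need only polylogarithmically many states, and there is a gap between finite memory and $\log t$ states (Theorem 3.1). This determines the optimal growth of pure strategies in MDPs and for sure Büchi conditions.

| Strategies | Games | Sufficient | Necessary |
|---|---|---|---|
| Randomized updates | All | $O(g(t)\log^k t)$ | $\Omega(\log^k t)$ |
| Pure | Almost-sure coBüchi | $O(\log^k t)$ | $\Omega(\log^k t)$ |
| Pure | MDPs, or sure Büchi | $O(\log t)$ | $\Omega(\log t)$, unless finite memory wins |
| Pure | All | $O(\log^{\lceil d/2\rceil}t)$ | $\Omega(\log^k t)$; also $\Omega(\log t)$, unless finite memory wins |

*Table 1. Memory states in the first $t$ steps. Here $k$ is the exponent and $g$ is any unbounded nondecreasing function.*

The exponent measures how deeply cycles that violate the sure condition are nested with end components. Each level of nesting costs one counter with values up to $O(\log t)$. The main difficulty is to show that no strategy, however it uses its history, can save a fraction of a level.

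**Related works.** Measuring a strategy by its memory as a function of time comes from work on concurrent mean-payoff games by Hansen, Ibsen-Jensen and Koucký [9] and by Hansen, Ibsen-Jensen and Neyman [10]. Esparza and Grande [7] enforce $\omega$-regular properties in unknown Markov chains by restarting, with logarithmically many bits. Kiefer et al. [11] classify the kinds of infinite memory needed in countable MDPs. Yamauchi and Tei [14] bound the size of finite optimal controllers under sure constraints.

Several ingredients are adapted from earlier work. Section 3.3 is a variant of the recursion of [6], and giving up after an improbable run of odd priorities is the idea of [1, 6]. Our chains are a stochastic analogue of Wagner's [13], and our inductions follow Zielonka's [15]. Visiting a good priority ever more rarely is familiar from mean-payoff parity games [2]. The gap for pure strategies resembles the classical $\log\log$ gap in space complexity [12].

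## 2 Background

Throughout, $\log t$ stands for $\log_2(t+2)$.

**Games.** A game $G=(V,(V_0,V_1,V_p),E,\kappa)$ has finitely many configurations, which belong to Player 0, belong to Player 1, or are probabilistic. Every configuration has a successor. For $v\in V_p$, the support of the distribution $\kappa(v)$ is the set of successors of $v$. Strategies may be randomized and history dependent.

There are two priority functions, $\alpha_s:V\to[0..d]$ and $\alpha_{as}:V\to\mathbb N$. A play is in $W_s$ (resp. $W_{as}$) if the least $\alpha_s$-priority (resp. $\alpha_{as}$-priority) seen infinitely often is even. "Priority" alone refers to $\alpha_s$. The condition $W_s$ is *Büchi* if $d=1$, and $W_{as}$ is *coBüchi* if $\alpha_{as}(V)\subseteq\{1,2\}$. The game is an *MDP* if $V_1=\emptyset$, and a *Player 1 MDP* if Player 0 has no choices.

**Machines.** A *machine* for Player 0 has a countable set of memory states, including an initial one. It draws her moves according to the current configuration and memory state. After every step it draws a new memory state according to the old one and the edge taken. All distributions have finite support. The machine is *pure* if they are all Dirac. Every strategy can be written as a machine.

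A run is a sequence of *states* $(v_0,m_0),(v_1,m_1),\dots$. It is *possible* if each step has positive probability for some move of Player 1. A machine *wins* from $v$ if every possible run from $v$ satisfies $W_s$ and, against every strategy of Player 1, $W_{as}$ holds almost surely.

**Memory growth.** Let $R_t=|\{m_0,\dots,m_t\}|$. If infinitely many states are reachable, König's lemma gives a possible run with $R_t\ge t/|V|$ for all $t$. We therefore measure growth almost surely, rather than in the worst case.

A machine has *size $O(f)$* if there are sets $M_0\subseteq M_1\subseteq\cdots$ with $|M_t|=O(f(t))$ such that, against every strategy of Player 1, almost surely $m_t\in M_t$ for all large $t$. Then almost surely $R_t=O(f(t))$, and eventually $\log_2 f(t)+O(1)$ bits encode $m_t$.

A machine is *$k$-frugal* if, against every strategy of Player 1, almost surely $\liminf_t R_t/\log^{k+1}t=0$.

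**Regions and attractors.** A *region* is a set $H\subseteq V$ in which every configuration has a successor in $H$. It is a *subgame* if it contains all successors of its probabilistic configurations. A *trap* is a subgame that also contains all successors of its Player 1 configurations.

For $S\subseteq\{0,1,p\}$ and $T\subseteq H$, let $\mathrm{Attr}^H_S(T)$ be the least set $A\subseteq H$ that contains

- $T$,
- every configuration of $H$ with owner in $S$ that has a successor in $A$, and
- every other configuration of $H$ whose successors in $H$ all lie in $A$.

The *rank* of a configuration is the stage at which it enters $A$. *Attractor moves* decrease the rank. The set $H\setminus A$ is a region, and its configurations with owner in $S$ have no successor in $A$.

**Loops and chains.** A *choice* $\tau$ on a region $H$ selects a successor in $H$ for each configuration of $H\cap V_0$. Let $H_\tau$ be the graph induced on $H$, with only the selected edges for Player 0.

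In such a graph, or in a Player 1 MDP, a *loop* is a nonempty strongly connected set of edges. It is *odd* or *even* according to its least priority. An *end component* (EC) is a loop that contains all edges of the game leaving a probabilistic configuration as soon as it contains one. The union of two ECs with a common vertex is an EC, and the same holds for odd loops.

A *chain of length $m$* is a sequence of loops $L_1\subseteq\dots\subseteq L_m$ such that $L_i$ is an odd loop for odd $i$, and an EC for even $i$. The *height* of a graph is the supremum of all $k$ for which it has a chain of length $2k$. An odd EC makes the height infinite. If all ECs are even, the least priority decreases strictly along a chain, so the height is at most $\lceil d/2\rceil$.

Given a set $S$ of edges, an edge of $S$ is *$S$-transient* if it lies in no EC contained in $S$.

**Theorem 2.1 (known).**

1. In a finite Player 1 MDP, under every strategy, the edges taken infinitely often almost surely form an EC. Conversely, from within an EC, Player 1 can stay in it and almost surely take all its edges infinitely often [5].
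2. For every finite Player 1 MDP there are $c$ and $\lambda<1$ such that the following holds for every $S$, every initial state and every strategy. The probability of taking $j$ $S$-transient edges before any edge outside $S$ is at most $c\lambda^j$.
3. If Player 0 wins an $\omega$-regular condition almost surely, she does so with a finite pure machine (apply [3] to the product with a deterministic parity automaton).
4. Let $\Phi$ be a prefix-independent Borel condition. If Player 0 wins $\Phi$ almost surely from no configuration, then Player 1 can make $\Phi$ have probability 0 from every configuration [8].

Item 2 is the usual consequence of contracting the maximal ECs contained in $S$, after which $S$ contains no EC [5].

## 3 Winning with Pure Strategies

**Theorem 3.1.** Suppose that some machine wins from $v$.

1. A pure machine of size $O(\log^{\lceil d/2\rceil}t)$ wins from $v$. If $G$ is an MDP, a pure machine of size $O(\log t)$ wins from $v$.
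2. Suppose that no finite pure machine wins from $v$. Then against every pure machine that wins from $v$, Player 1 can make $R_t=\Omega(\log t)$ hold with positive probability.

We first build machines that are allowed to give up, and then assemble them into winning machines. Proofs that are not given in the text are in the Appendix.

### 3.1 Monitors

A *monitor* is a deterministic automaton with countably many states that reads a play and may abort. Its state includes the current position of the play.

**Lemma 3.2.** Let $Q$ be a finite Player 1 MDP of height at most $k$, and let $\varepsilon>0$. There are a monitor and increasing sets $M_t$ of size $O(\log^k t)$ with the following properties, for every initial state and every strategy.

1. Every play on which the monitor does not abort is in $W_s$.
2. The monitor aborts with probability at most $\varepsilon$.
3. With probability at most $\varepsilon/(t+2)^2$, after $t$ steps it is running in a state outside $M_t$.

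If $k=0$, the monitor is finite.

The monitor keeps one counter for each level of nesting. It raises its patience only when it sees a long run, so it needs no clock.

### 3.2 Plans and Trials

A *plan* for a game $H$ is a finite Player 1 MDP $Q$, obtained as the product of $H$ with a finite pure machine, with a start state over every configuration. Some states, other than start states, may be declared *waiting*. Each waiting state has one *jump*, which leads to a non-waiting state over the same configuration. Thus a jump is an optional change of memory.

Let $Q^+$ be the MDP in which Player 1 also decides, at each waiting state, between the jump and the ordinary move. Its ECs may contain jumps, and their closure requirement concerns ordinary edges only. Theorem 2.1(1,2) applies to $Q^+$. We call $Q$ a *$k$-plan* if:

- **(P1)** $Q$, without its jumps, has height at most $k$.
- **(P2)** In every EC of $Q^+$ that contains a jump or contains no waiting state, the least $\alpha_s$-priority and the least $\alpha_{as}$-priority are both even.

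A *trial* is a machine that may abort and that satisfies two requirements. First, every possible run without abort is in $W_s$. Second, against every strategy of Player 1, it aborts with probability at most $1/2$, and almost surely it aborts or satisfies $W_{as}$. The size of a trial refers to the runs without abort.

**Lemma 3.3.** A game with a jump-free $k$-plan has a pure trial of size $O(\log^k t)$ from every configuration. If $k=0$, the trial is finite.

*Proof.* Follow the plan and run the monitor of Lemma 3.2 with $\varepsilon=1/2$. By (P2) and Theorem 2.1(1), $W_{as}$ holds almost surely. The size bound follows from Lemma 3.2(3) and the Borel–Cantelli lemma. ∎

**Lemma 3.4.** Let $U$ be a trap of a game $H$. If $U$ and $H\setminus\mathrm{Attr}^H_{0,p}(U)$ have $k$-plans, then so does $H$. If both plans are jump-free, so is the new one.

### 3.3 From Trials to Winning Machines

We add to $G$ an absorbing Player 0 configuration $\top$, with $\alpha_s(\top)=0$ and $\alpha_{as}(\top)=2$. Let $G/X$ be the game obtained by merging the set $X$ into $\top$.

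Let $\mathcal C$ be a class of games. We say that $G$ is *built from* $\mathcal C$ if $V=\{\top\}$ or one of the following holds.

- **(D1)** $G\in\mathcal C$, the least priority on $V\setminus\{\top\}$ is even, and $G/T$ is built from $\mathcal C$, where $T\subseteq V\setminus\{\top\}$ is the set of configurations with this priority.
- **(D2)** There are a trap $U\ne V$ containing $\top$, and a configuration $u\neq\top$ from which Player 0 can surely move into $U$ in one step, such that $U$ and $G/(U\cup\{u\})$ are built from $\mathcal C$.

**Lemma 3.5.** Let $f\ge1$. Suppose that every game in $\mathcal C$ has a trial of size $O(f)$ from every configuration. Then every game built from $\mathcal C$ has a winning machine of size $O(f)$ from every configuration. If the trials are pure, or finite, then so are these machines.

Let $\mathcal S$ be one of the following classes: all winning machines, the $k$-frugal winning machines, or the pure 0-frugal winning machines. A game is *$\mathcal S$-won* if from each configuration some machine in $\mathcal S$ wins.

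**Lemma 3.6.** If a machine in $\mathcal S$ wins from $v$, then $v$ lies in a trap that is built from $\mathcal S$-won games. These games use only priorities of $G$ and $\top$, and they are MDPs if $G$ is.

*Proof of Theorem 3.1.* (1) Let $\mathcal S$ be the class of all winning machines. By Lemmas 3.3, 3.5 and 3.6, it suffices to find suitable jump-free plans for $\mathcal S$-won games.

In such a game, Theorem 2.1(3) gives finite pure machines that win $W_s\cap W_{as}$ almost surely. By Theorem 2.1(1), all ECs in the reachable part of the product are even for both priority functions. The product is therefore a $\lceil d/2\rceil$-plan. In an MDP, the product is a Markov chain, where no EC strictly contains another. A chain of length 4 would then have $L_2=L_3=L_4$, an odd EC. So the product is a 1-plan.

(2) Let $\mathcal S$ be the class of pure 0-frugal winning machines. We show by induction on $|H|$ that every $\mathcal S$-won game $H$ has a jump-free 0-plan. By the same three lemmas, a finite pure machine then wins wherever a machine in $\mathcal S$ wins. This is the contrapositive of the claim.

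Fix a machine in $\mathcal S$, and let Player 1 move uniformly at random. We obtain a finitely branching Markov chain whose transition probabilities are at least some $p>0$.

Suppose that every reachable state reaches infinitely many states. Then each block of $n$ steps visits $n$ distinct states with conditional probability at least $p^n$. The first $\lceil(2/p)^n\rceil$ blocks all fail to do so with probability at most $e^{-2^n}$. By Borel–Cantelli, $R_t=\Omega(\log t)$ almost surely, which contradicts frugality.

Hence some reachable state reaches only a finite set $F$ of states. The configurations occurring in $F$ form a nonempty trap $U$. As the machine wins, $F$ has no odd loop, and its ECs are even for $\alpha_{as}$. So $F$ is a jump-free 0-plan for $U$. The subgame $H\setminus\mathrm{Attr}^H_{0,p}(U)$ restricts only Player 1, so it is $\mathcal S$-won. The induction hypothesis and Lemma 3.4 complete the proof. ∎

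**Corollary 3.7.** Consider a winning configuration of an MDP, or of a game whose sure condition is Büchi. Either a finite pure machine wins, or the optimal growth of pure machines is $\Theta(\log t)$.

## 4 The Memory Exponent

The *exponent* of a winning configuration $v$ is the least $k\in\mathbb N$ such that a $k$-frugal machine wins from $v$. By Theorem 3.1 it exists and is at most $\lceil d/2\rceil$. The next theorem says that improving on $\log^{k+1}t$ by any unbounded factor, even only at infinitely many times, saves essentially a whole factor $\log t$.

**Theorem 4.1.** Let $v$ be a winning configuration with exponent $k$.

1. Against every machine that wins from $v$, Player 1 can make $R_t=\Omega(\log^k t)$ hold with positive probability.
2. For every unbounded nondecreasing $g\ge1$, a machine of size $O(g(t)\log^k t)$, with randomized updates, wins from $v$.
3. If $W_{as}$ is coBüchi, a pure machine of size $O(\log^k t)$ wins from $v$. It is finite if $k=0$.
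4. The exponent does not depend on the values of the transition probabilities, and it can be computed in polynomial space.

### 4.1 Lower Bounds

We replace $R_t$ by a quantity that depends only on the play. The *score* $N(w)$ of a finite path $w$ is the largest number of positions $i_1<\dots<i_N$ such that, for every $a<N$, the least priority of $w_{i_a}\dots w_{i_{a+1}-1}$ is odd.

A nonempty path has score at least 1, and its score is at least that of any infix. Also $N(ww')\le N(w)+N(w')$. Finally, suppose that the least priority $c$ of $w^1\cdots w^r$ is odd and that each of $w^1,\dots,w^{r-1}$ ends with priority $c$. Taking the union of the sets of positions gives
$$N(w^1\cdots w^r)\ \ge\ N(w^1)+\dots+N(w^r).\tag{1}$$
We write $N_t=N(v_0\dots v_t)$.

**Lemma 4.2.** On every possible run of a winning machine, $N_t\le|V|\cdot R_t$.

*Proof.* The least priority between any two of the chosen positions is odd. If two of them carried the same state, repeating the segment between them would give a possible run outside $W_s$. ∎

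**Lemma 4.3.** Let $k\ge1$, and suppose that $V_\tau$ has height at least $k$ for every choice $\tau$ on $V$. Then there is a nonempty region from every configuration of which Player 1 can ensure $N_t=\Omega(\log^k t)$ almost surely, against all strategies of Player 0.

The hypothesis concerns memoryless strategies only, whereas the conclusion concerns all strategies. In the proof, Player 1 may pay to choose the outcome at a probabilistic configuration. With $O(n)$ payments he repeats a score of $n^{j-1}$ a total of $n$ times. He then avoids the payments by waiting $2^{O(n)}$ steps for chance to make the same choices.

### 4.2 Upper Bounds

Consider the prefix-independent Borel condition
$$\Phi_k=W_s\cap W_{as}\cap\{\liminf\nolimits_t N_t/\log^{k+1}t=0\}.$$
A game $H$ is *$k$-tame* if it is empty or one of the following holds.

- **(T1)** There is a nonempty trap $U\ne H$ such that $U$ and $H\setminus\mathrm{Attr}^H_{0,p}(U)$ are $k$-tame.
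- **(T2)** The least $\alpha_s$-priority and the least $\alpha_{as}$-priority of $H$ are even, attained on the sets $T_1$ and $T_2$ respectively. Both games $H\setminus\mathrm{Attr}^H_{0,p}(T_i)$ are $k$-tame, and some $H_\tau$ has height at most $k$.

**Lemma 4.4.** If Player 0 wins $\Phi_k$ almost surely from every configuration of $H$, then $H$ is $k$-tame.

**Lemma 4.5.** Every $k$-tame game has a $k$-plan. If $W_{as}$ is coBüchi, it has a jump-free one.

**Lemma 4.6.** Let $g\ge 1$ be unbounded and nondecreasing. A game with a $k$-plan has a trial of size $O(g(t)\log^k t)$ from every configuration.

The plan spends almost all its time following choices of small height. After each jump it makes a short attempt to visit good priorities. The trial jumps so rarely that remembering these attempts costs only the factor $g$.

*Proof of Theorem 4.1.* Item 1 is trivial for $k=0$. For $k\ge1$ it says that no winning machine is $(k-1)$-frugal, which holds by definition.

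By Lemma 3.6, $v$ lies in a trap built from games that are won everywhere by $k$-frugal machines. By Lemma 4.2, these machines win $\Phi_k$ almost surely. By Lemma 4.4, the games are $k$-tame. Item 2 now follows from Lemmas 4.5, 4.6 and 3.5, and item 3 from Lemmas 4.5, 3.3 and 3.5.

Conversely, suppose that $v$ lies in a trap built from $j$-tame games. Lemmas 4.5, 4.6 and 3.5, with $g(t)=\sqrt{\log t}$, give a $j$-frugal winning machine. Hence *the exponent of $v$ is at most $j$ if and only if $v$ lies in a trap built from $j$-tame games*.

This criterion refers only to the graph, the owners and the priorities. After renumbering, we may assume $d\le2|V|$. The recursive definitions then have depth $O(|V|)$, and each step quantifies over objects of polynomial size. This proves item 4. ∎

### 4.3 Every Exponent Occurs

Exponent 0 occurs wherever finite memory wins. For the other exponents, we let Player 1 choose among several coins.

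**Theorem 4.7.** For every $k\ge1$ there is a game with $2k+3$ configurations, sure index $d=2k-1$ and an almost-sure coBüchi condition, in which some configuration has exponent $k$.

*Proof.* At $a$, Player 0 moves to $b$ either directly or through an alarm $x$. At $b$, Player 1 selects one of the coins $c_1,\dots,c_k$. From $c_i$, the play moves to $a$ or to $h_i$ with probability $1/2$ each, and from $h_i$ it moves to $a$. The priorities are
$$\alpha_s(x)=0,\quad\alpha_s(h_i)=2i-2,\quad\alpha_s(c_i)=2i-1,\quad\alpha_s(a)=\alpha_s(b)=2k-1.$$
We set $\alpha_{as}(x)=1$ and $\alpha_{as}=2$ elsewhere.

Let $H$ be the Player 1 MDP obtained by deleting $x$. An EC of $H$ that contains $c_i$ also contains $h_i$, so all ECs are even. Thus $H$ is its own jump-free $k$-plan, and Lemma 3.3 gives a trial. Player 0 wins from $a$ by running this trial, passing through $x$ after every abort, and starting again. The exponent of $a$ is at most $\lceil d/2\rceil=k$.

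Start with the loop through $a,b,c_k$, and add $h_k,c_{k-1},h_{k-1},\dots,c_1,h_1$ in turn. This is a chain of length $2k$ in $H$. Every nonempty region of $H$ contains $a$, so Lemma 4.3 gives Player 1 a strategy from $a$. He restarts it at the first visit to $a$ after each alarm. A winning machine almost surely raises finitely many alarms, so $N_t=\Omega(\log^k t)$ almost surely. By Lemma 4.2, no winning machine is $(k-1)$-frugal. ∎

**Remark 4.8.** The factor $g$ in Theorem 4.1 is needed. Take the game above for $k=1$, give $b$ to Player 0, and add a detour $a\to y\to a$. Set $\alpha_s=2$ on $a,b,y$ and $\alpha_{as}=3$ on $a,y$, keeping the other priorities.

The trap without $x$ is 0-tame by (T2), with $\tau(a)=y$. Hence the whole game is 0-tame by (T1). Rule (D1) applies with $T=\{x,h_1\}$, and (D2) then merges $a,y,c_1,b$ into $\top$ one at a time. So the exponent is 0.

Yet every winning machine has $R_t\to\infty$ almost surely. Otherwise its Markov chain would have a reachable finite bottom component. By $W_{as}$, this component avoids $x$ and contains a state over $c_1$. Always taking the edge $c_1\to a$ and returning to $c_1$ inside the component would violate $W_s$.

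By Corollary 3.7, pure machines need $\Theta(\log t)$ states here. So randomized updates can lower the rate of growth.

## 5 Conclusions and Future Work

The infinite memory needed in SAS games grows polylogarithmically, and with randomized updates its optimal exponent is a computable integer. Two questions remain open. For pure strategies we determined the exact growth in MDPs, for sure Büchi conditions and for almost-sure coBüchi conditions. We do not know whether their exponent is an integer in general. We also do not know the exact complexity of computing the exponent.

## A Appendix

### A.1 Proofs from Section 3

**Proof of Lemma 3.2.** We arrange sets of edges in a tree. The root is the set of all edges. The children of the root, and of an odd loop, are the maximal ECs that it contains. The children of an EC are the maximal odd loops that it contains.

Siblings are vertex-disjoint. All ECs are even, so the tree is finite. A branch with $j$ odd loops below the root gives a chain of length $2j$, so $j\le k$. We call the root and these odd loops *counting nodes*.

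A *stay* in a counting node $S$ is a maximal block of consecutive steps whose edges lie in $S$. The monitor keeps a threshold $\theta$, initially a large power of two $\theta_0$. For each ongoing stay it stores two numbers: the value $\theta'$ that the threshold had when the stay began, and a counter of the $S$-transient edges taken during the stay. When the counter reaches $\theta'$, the monitor sets $\theta:=\max(\theta,2\theta')$. When the counter reaches $2\theta'$, it aborts.

(1) Suppose that the edges taken infinitely often form an odd loop $I$. Let $S$ be the deepest node containing $I$. It is a counting node, since an odd loop within an EC lies within one of its children. The children of $S$ are vertex-disjoint and none contains $I$, so $I$ has an $S$-transient edge. The counter of the final stay in $S$ therefore reaches $2\theta'$.

(2) Fix $S$ and $\theta'$. At most one stay in $S$ with stored value $\theta'$ has its counter reach $\theta'$, because all later stays store at least $2\theta'$. From that moment, the counter reaches $2\theta'$ with probability at most $c\lambda^{\theta'}$, by Theorem 2.1(2). The probability of aborting is thus at most $\sum_S\sum_{i\ge0}c\lambda^{2^i\theta_0}$. This is at most $\varepsilon$ for large $\theta_0$.

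(3) Let $M_t$ consist of the monitor states with $\theta\le\max(\theta_0,2K\log t)$. Being outside $M_t$ after $t$ steps requires some counter to have reached $K\log t$. By a union bound over nodes and starting times, this has probability $O((t+1)\lambda^{K\log t})$. This is at most $\varepsilon/(t+2)^2$ for a large constant $K$.

It remains to count states. The ongoing stays lie on one branch of the tree. The pair of numbers for the root takes $O(1)$ values. For a given $\theta$, each of the at most $k$ other pairs takes $O(\theta)$ values, since $\theta'\le\theta$ is a power of two. For $k\ge1$, summing $O(\theta^k)$ over powers of two gives $|M_t|=O(\log^k t)$. For $k=0$ only the root counts, so $\theta\le2\theta_0$ and the monitor is finite. ∎

**Proof of Lemma 3.4.** Let $A=\mathrm{Attr}^H_{0,p}(U)$. The new plan has three parts: the two given plans, and one non-waiting state for each configuration of $A\setminus U$, at which Player 0 makes attractor moves. An edge that leaves a part leads to the start state over its target.

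No edge leaves the plan for $U$. An EC that contains a state over $A\setminus U$ contains a rank-decreasing edge from it. It would therefore reach the plan for $U$, from which it cannot return. Thus every EC is an EC of one of the two given plans, and (P1) and (P2) follow. ∎

**Proof of Lemma 3.5.** We use induction on $|V|$. The machines freeze their memory at $\top$. When a machine for $G/X$ moves to $\top$, we take a corresponding edge of $G$.

For (D2), run the machine for $G/(U\cup\{u\})$ until the play is in $U\cup\{u\}$. Move into $U$ if necessary, and then run the machine for $U$.

For (D1), run a trial. If it aborts, make one more move, run the machine for $G/T$ until the play is in $T$, and start a new trial. A possible run with infinitely many aborts visits $T$ infinitely often and never visits $\top$, so it is in $W_s$. Every other possible run reaches $\top$ or eventually follows a single component forever, so it is in $W_s$ too. Each trial aborts with conditional probability at most $1/2$, so almost surely there are finitely many aborts.

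In both cases, almost surely the play reaches $\top$ or some component runs forever. The latter component almost surely ensures $W_{as}$ and respects its size bound, which a delayed start does not affect. The whole memory is a finite disjoint union of the memories of the components. So the size is $O(f)$, and purity and finiteness are preserved. ∎

**Proof of Lemma 3.6.** We use two observations.

First, a machine in $\mathcal S$ that is restarted at a reachable state is again in $\mathcal S$. Indeed, Player 1 can reach that state with positive probability, and all requirements pass to suffixes. Hence the configurations that occur in states reachable from some given reachable states form, with $\top$, an $\mathcal S$-won trap. In particular, $v$ lies in such a trap.

Second, if $G$ is $\mathcal S$-won then so is $G/X$: use the same machines and freeze them at $\top$.

We now show, by induction on $|V|$, that every $\mathcal S$-won game with $V\neq\{\top\}$ is built from $\mathcal S$-won games. Let $T$ be the set of configurations with the least priority on $V\setminus\{\top\}$. If this priority is even, (D1) applies.

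If it is odd, take a machine in $\mathcal S$ that wins from a configuration of $T$. There is a reachable state $(u,m)$ with $u\in T$ after which no possible run visits $T$ again. Otherwise we could construct a possible run that visits $T$ infinitely often. Let $U$ consist of $\top$ and the configurations reachable from $(u,m)$ in at least one step. Then $U$ is an $\mathcal S$-won trap disjoint from $T$, and Player 0 can surely move from $u$ into $U$. So (D2) applies.

Neither operation introduces new priorities or new Player 1 configurations. ∎

### A.2 Proofs from Section 4

We first prove Lemma 4.3. Let $m\ge1$. A nonempty region $H$ is *$m$-forced* if every $H_\tau$ has a chain of length $m$. It is *$m$-rich* if, in every $H_\tau$, such a chain is reachable from every configuration. Every nonempty region counts as 0-rich. An $m$-rich region is also $(m-1)$-rich.

A region $K\subseteq H$ is *closed in $H$* if no configuration of $K\cap V_0$ has a successor in $H\setminus K$. An $m$-forced region is *$m$-critical* if no proper subregion that is closed in it is $m$-forced. Closedness is transitive, so every $m$-forced region has an $m$-critical subregion that is closed in it.

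**Lemma A.1.** Every $m$-critical region $K$ is $m$-rich. If $m$ is odd, its least priority is odd. If $m$ is even, it is a subgame.

*Proof.* We first show the following.

$(*)$ For every nonempty $Y\subseteq K$, every choice of successors in $K$ on $Y\cap V_0$ extends to a choice $\tau$ on $K$ such that $K_\tau$ has a chain of length $m$ whose last loop meets $Y$.

Let $Z=\mathrm{Attr}^K_0(Y)$. The region $K\setminus Z$ is a proper subregion closed in $K$, so some choice on it has no chain of length $m$. Use this choice on $K\setminus Z$, and attractor moves on $Z\setminus Y$. As $K$ is $m$-forced, $K_\tau$ has a chain of length $m$, and its last loop must meet $Z$. All edges of $K_\tau$ that leave a configuration of $Z\setminus Y$ decrease the rank. So this loop meets $Y$, which proves $(*)$.

Suppose that in some $K_{\tau_0}$ no chain of length $m$ is reachable from $u$. Apply $(*)$ to the set $Y$ of configurations reachable from $u$, with the moves of $\tau_0$. A loop that meets $Y$ lies in $Y$, so we obtain a contradiction. Thus $K$ is $m$-rich.

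If $m$ is odd, let $Y$ be the set of configurations of least priority. By $(*)$, an odd loop meets $Y$, so this priority is odd.

If $m$ is even, let $Y$ be the set of probabilistic configurations with a successor outside $K$. No EC within $K$ meets $Y$, so $Y$ is empty by $(*)$. ∎

In the *paid game* on a region $H$, Player 0 moves within $H$. At a probabilistic configuration, Player 1 either lets chance move, or pays one unit and selects the successor himself. He must keep the play in $H$.

**Lemma A.2.** Let $H$ be $m$-rich and let $j=\lceil m/2\rceil$. There is a constant $C$ such that, for every $n\ge1$ and every initial configuration, Player 1 has a pure strategy in the paid game on $H$ with the following properties against every strategy of Player 0.

- The score reaches $n^j$ in expected time at most $C^n$. The game then ends.
- At every moment, the total payment is at most $C$ if $m$ is even, and at most $C(1+N/n^{j-1})$ if $m$ is odd. Here $N$ is the current score.

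If $m\ge2$ is even and $H$ is $m$-critical, no payment is needed.

*Proof.* We use induction on $m$, and then on $|H|$. For $m=0$ the initial score 1 suffices.

We use the following observation twice. If $A=\mathrm{Attr}^H_{1,p}(Y)$, then $H\setminus A$ is empty or $m$-rich. Indeed, only Player 0 has edges from $H\setminus A$ into $A$, so nothing in $A$ is reachable under a choice on $H\setminus A$. Moreover, from $A$, Player 1 reaches $Y$ within $|H|$ steps and payments.

*Case 1: $H$ is not $m$-critical.* Take an $m$-critical $K\subsetneq H$ that is closed in $H$. It is $m$-rich by Lemma A.1. Let $A=\mathrm{Attr}^H_{1,p}(K)$. Player 1 follows his strategy for $H\setminus A$ as long as the play is outside $A$. If it enters $A$, he moves to $K$ and follows his strategy for $K$, which Player 0 cannot leave. The times and payments of the three parts add up, and the score of each part is at most the total score. This gives the required bounds.

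*Case 2: $H$ is $m$-critical and $m=2j-1$.* By Lemma A.1, the least priority of $H$ is odd. Let $T$ be the set on which it is attained, and let $A=\mathrm{Attr}^H_{1,p}(T)$. Player 1 plays in rounds, each with three parts.

1. Using the strategy for the $(m-1)$-rich region $H$, he scores $n^{j-1}$ at bounded cost.
2. While the play is outside $A$, he follows the strategy for the $m$-rich region $H\setminus A$.
3. Once the play is in $A$, he moves to $T$. This ends the round, and one further step within $H$ starts the next.

There is a constant $C'$ such that a round with current score $s$ has cost at most $C'(1+s/n^{j-1})$. A completed round has $s\ge n^{j-1}$, so it costs at most $2C's/n^{j-1}$. By (1), the scores of the rounds add up to at most $N$. Hence the total payment is at most $2C'(1+N/n^{j-1})$.

By (1) again, the game ends within $n$ rounds. Each has conditional expected length $2^{O(n)}$, so the expected total time is $2^{O(n)}$.

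*Case 3: $H$ is $m$-critical and $m=2j$.* By Lemma A.1, $H$ is a subgame. It is $(m-1)$-rich, so Player 1 has a strategy $\pi$ for $m-1$, with some constant $C_1$. This strategy pays at most $C_1(1+n)$ before the score reaches $n^j$. By Markov's inequality, it reaches this score within $2C_1^n$ steps with probability at least $1/2$.

In an *attempt*, Player 1 follows $\pi$ without paying. The attempt fails if chance selects a successor other than one that $\pi$ would have bought, or if the time $2C_1^n$ is exceeded. The play remains in $H$, so he can start a new attempt at once.

Let $p$ be the least positive transition probability, or 1 if there is none. Every successful history of the paid game has, within an attempt, at least $p^{C_1(1+n)}$ times its probability in the paid game. Each attempt therefore succeeds with conditional probability at least $p^{C_1(1+n)}/2$. The expected total time is $2^{O(n)}$, and nothing is paid. ∎

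**Proof of Lemma 4.3.** The region $V$ is $2k$-forced. Let $K$ be a $2k$-critical region closed in $V$. Neither Player 0 nor chance can leave $K$. Player 1 plays the payment-free strategies of Lemma A.2 for $n=1,2,\dots$ in succession.

Stage $n$ lasts longer than $(2C)^n$ steps with probability at most $2^{-n}$. By Borel–Cantelli, almost surely stage $n$ ends by time $2^{O(n)}$. During stage $n+1$ we thus have $N_t\ge n^k$ and $\log t=O(n)$. ∎

**Proof of Lemma 4.4.** We use induction on $|H|$. A subgame of the form $H\setminus\mathrm{Attr}^H_{0,p}(Y)$ restricts only Player 1, so it inherits the hypothesis.

Suppose that both least priorities are even. If every $H_\tau$ had height at least $k+1$, Lemma 4.3 would contradict the hypothesis. So (T2) holds.

Otherwise, one of the two priority functions has an odd least value, attained on a set $T$. Let $H'$ be the trap $H\setminus\mathrm{Attr}^H_{1,p}(T)$. Let $U$ be the set of configurations from which Player 0 wins $\Phi_k$ almost surely in the game $H'$.

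Suppose that $U$ is empty. By Theorem 2.1(4), Player 1 can make $\Phi_k$ null in $H'$. Let him do so afresh at every entry into $H'$, and make attractor moves elsewhere. Almost every play that is outside $H'$ infinitely often visits $T$ infinitely often. Almost every play that eventually stays in $H'$ violates $\Phi_k$. So $\Phi_k$ has probability 0, a contradiction.

Hence $U$ is nonempty. Since $\Phi_k$ is prefix-independent, almost-sure winning strategies in $H'$ never leave $U$. So $U$ is a trap of $H$ that satisfies the hypothesis, and $U\neq H$. Thus (T1) holds. ∎

**Proof of Lemma 4.5.** We use induction on $|H|$. Case (T1) is Lemma 3.4.

In case (T2), suppose first that $W_{as}$ is coBüchi. Then $\alpha_{as}=2$ throughout $H$, and $H_\tau$ is a jump-free $k$-plan.

In general, let $A_i=\mathrm{Attr}^H_{0,p}(T_i)$. The plan has five consecutive phases.

1. Follow the plan for $H\setminus A_1$ until the play is in $A_1$.
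2. For $|H|$ steps, make attractor moves towards $T_1$, moving arbitrarily where none is defined.
3. Follow the plan for $H\setminus A_2$ until the play is in $A_2$.
4. For $|H|$ steps, make attractor moves towards $T_2$ in the same way.
5. Follow $\tau$. Every state of this phase is waiting, and its jump leads to the start state over the same configuration.

Phases 1 and 3 are skipped if the play is already in the relevant attractor. States of phases 2 and 4 are not waiting.

Without the new jumps, the phases only advance. So an EC with no new jump lies within phase 1, 3 or 5. This gives (P1). It also gives (P2) for such ECs: phases 1 and 3 are $k$-plans, and an EC within phase 5 contains waiting states but no jump.

An EC with a new jump passes through the beginnings of phases 2 and 4, which lie over $A_1$ and $A_2$. From each of these it contains a rank-decreasing path, so it meets both $T_1$ and $T_2$. Both of its least priorities are therefore even. ∎

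**Proof of Lemma 4.6.** The trial follows the plan $Q$ in *periods* $r=1,2,\dots$. In period $r$, on each arrival at a waiting state, it jumps with a probability $q_r>0$ that we fix below. A jump ends the period. The trial records the least priority of every period, including the current one. It aborts in two situations.

- The monitor of the current period aborts. Period $r$ runs a fresh monitor from Lemma 3.2, with $\varepsilon=2^{-r-2}$.
- For some odd $e$ and some $r\le r'$, the completed periods $r,\dots,r'$ all have least priority at least $e$, and $n_r$ of them have least priority exactly $e$. The numbers $n_r$ are fixed below.

*The sure condition.* A run with finitely many jumps and no abort is in $W_s$, by the last monitor. A run with infinitely many jumps that violates $W_s$ triggers the second rule.

*The probability of aborting.* The first rule contributes at most $1/4$. For the second, view the trial as a strategy in $Q^+$. Let $S_e$ consist of the edges and jumps between states of priority at least $e$.

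A completed period with least priority $e$, together with its final jump, contains an $S_e$-transient edge. Otherwise it would lie in a single maximal EC within $S_e$. That EC would contain a jump and have odd least priority $e$, contrary to (P2). By Theorem 2.1(2), the second rule applies to a given pair $(e,r)$ with probability at most $c\lambda^{n_r}$. We choose the $n_r$ so that these bounds sum to at most $1/4$. This choice does not depend on the $q_r$.

*The almost-sure condition.* Almost surely, the edges and jumps taken infinitely often form an EC of $Q^+$. Among the runs with finitely many jumps, almost all visit waiting states finitely often. So almost surely this EC contains a jump or contains no waiting state, and (P2) gives $W_{as}$.

*Size.* Let $M^i_t$ be the sets given by Lemma 3.2 for the monitor of period $i$. Let $M_{r,t}$ be the set of states of the trial that belong to a period $i\le r$ and whose monitor state lies in $M^i_t$. Then $|M_{r,t}|\le D_r\log^k t$, with constants $D_r$ that do not depend on the jump probabilities.

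Choose $0=t_1<t_2<\cdots$ with $g(t_r)\ge D_r$ for all $r\ge2$, and set $q_r=2^{-r}/(t_{r+1}+1)$. Period $r+1$ starts before time $t_{r+1}$ with probability at most $2^{-r}$. By Borel–Cantelli, almost surely, at all large times $t$, the current period is at most $r(t)=\max\{r:t_r\le t\}$.

By Lemma 3.2(3) and Borel–Cantelli, almost surely there are only finitely many pairs $(i,s)$ such that monitor $i$ is outside $M^i_s$ after $s$ of its own steps. Hence, almost surely, the trial aborts or its state lies in $M_{r(t),t}$ for all large $t$. These sets increase with $t$ and have size $O(g(t)\log^k t)$. ∎
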